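# The Sample Complexity of Spectral Cuts of Probability Densities: Impossible, Exponential and Polynomial at 1, 2, 3

Claude

*Autonomous unpublished manuscript*

**Abstract.** On large samples from a density $\rho$, spectral clustering is modeled by the principal eigenfunction of $-\rho^{-\alpha}\operatorname{div}(\rho^\gamma\nabla\,\cdot\,)$. We determine when this eigenfunction can be learned from samples, for Lipschitz densities that are allowed to vanish. In each fixed dimension $d\ge2$ there are three regimes. If $\gamma>2$, the number of samples needed is polynomial in a natural condition number. If $\gamma=2$, which is the case of classical spectral clustering, every algorithm needs exponentially many samples. If $\gamma<2$, no finite number suffices.

Chu, Miller, Walkington and Wang singled out $(\alpha,\gamma)=(1,3)$ for its Cheeger and Buser inequalities, and conjectured that a reweighted graph Laplacian converges to it. We prove this after correcting the bandwidth and regularizing the degrees. We assume no lower bound on the density and no regularity of its support. The rate is $(\log n/n)^{1/(d+1)}$, and no algorithm has a better exponent.

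## 1 Introduction

Spectral clustering splits a data set using an eigenvector of a graph Laplacian built on the data. It is commonly justified through its continuum limit. When the data are i.i.d. samples from a well-behaved density $\rho$ and the bandwidth shrinks, the eigenvector converges to an eigenfunction of $-\rho^{-\alpha}\operatorname{div}(\rho^\gamma\nabla\,\cdot\,)$. The exponents depend on how the graph is normalized.

Chu, Miller, Walkington and Wang [CMWW20] asked which exponents give good cuts of an arbitrary Lipschitz density. They showed that $(1,3)$ comes with a sparsity guarantee, while the classical choice $(1,2)$ does not. Their densities may vanish, as densities with well-separated clusters do. However, their guarantee concerns $\rho$ itself, and an algorithm only sees samples. This leaves two questions:

1. For which exponents can the spectral cut of a Lipschitz density be found from a reasonable number of samples, by any method?
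2. Can the $(1,3)$ cut be found by spectral clustering on a graph, and how fast?

We answer both. The first answer is a phase transition at $\gamma=2$, exactly where classical spectral clustering lies. Even in the plane, finding the classical cut takes exponentially many samples, whereas polynomially many suffice for the $(1,3)$ cut. The second answer is that a corrected form of the algorithm of [CMWW20] converges with the best possible exponent.

### 1.1 Definitions

Throughout, $\rho$ is a $1$-Lipschitz probability density on $\mathbb R^d$. Any Lipschitz density has this form after a dilation. We write $\Omega=\{\rho>0\}$ and $\mu=\rho\,dx$, and we use $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for $L^2(\mu)$. The samples are $x_1,\dots,x_n$, and $\mu_n$ is their empirical measure. We use $\|\cdot\|_n$ and $\langle\cdot,\cdot\rangle_n$ for $L^2(\mu_n)$.

**Definition 1.1.** For $\alpha>0$ and $\gamma\ge0$, the **$(\alpha,\gamma)$-eigenvalues** of $\rho$ are
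$$\lambda_j=\inf_{\dim S=j}\ \sup_{0\ne f\in S}\ \frac{\int_\Omega\rho^\gamma|\nabla f|^2}{\int_\Omega\rho^\alpha f^2}.$$
Here $S$ ranges over spaces of functions in $W^{1,2}_{\rm loc}(\Omega)$ for which both integrals are finite.

The numerator is a closed quadratic form. If $\lambda_k<\lambda_{k+1}$, the min-max principle therefore gives eigenfunctions $u_1,\dots,u_k$, orthonormal in $L^2(\rho^\alpha dx)$. We only consider integrable $\rho^\alpha$, and we take $u_1$ constant. If $\lambda_2<\lambda_3$, the **principal eigenfunction** $u_2$ is unique up to sign.

**Definition 1.2** ([CMWW20]). The **$(1,2)$-sparsity** of a set is its $\rho^2$-weighted perimeter, divided by the smaller of its mass and the mass of its complement. A **$(1,3)$-spectral sweep cut** is a set $\{u_2>t\}$ of least $(1,2)$-sparsity, where $u_2$ is the $(1,3)$-principal eigenfunction.

**Definition 1.3.** The class $\mathcal P_{\alpha,\gamma}(B)$ of densities with **condition number** at most $B$ is defined by
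$$\lambda_3-\lambda_2\ge 1/B,\qquad |\Omega|\le B,\qquad \int_\Omega u_2^2\,dx\le B .$$
The **risk** of an estimator $\hat u:\mathbb R^d\to\mathbb R$ is $\mathbb E\min\{1,\|\hat u-u_2\|^2,\|\hat u+u_2\|^2\}$. The **sample complexity** $N_{\alpha,\gamma}(B,\delta)$ is the least $n$ for which some estimator has risk at most $\delta$ on all of $\mathcal P_{\alpha,\gamma}(B)$.

The first condition is the usual eigengap. The other two prevent $u_1$ and $u_2$ from living where the density is tiny.

**Two elementary facts.** The Lipschitz condition gives, with $c_0=c_0(d)>0$,
$$\mu(\mathbb B(x,r))\ge c_0\,\rho(x)\min(\rho(x),r)^d .\tag{1.1}$$
So $\rho$ is bounded in terms of $d$ and tends to $0$ at infinity.

Next, a tent function on $\mathbb B(x,\rho(x)/2)$ has Rayleigh quotient $O(\rho(x)^{\gamma-\alpha-2})$, and there are infinitely many disjoint such balls with $\rho(x)\to0$. If $\gamma>\alpha+2$, all eigenvalues therefore vanish, so we always assume $\gamma\le\alpha+2$. For $(1,3)$, all eigenvalues are bounded in terms of $d$ alone.

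### 1.2 Past Work

**Continuum limits of spectral clustering.** Von Luxburg, Belkin and Bousquet [LBB08] proved consistency at a fixed bandwidth, where the limit is an integral operator. With shrinking bandwidth, the standard constructions have the limits below. The general family is studied in [HHOS22].

| Construction | $(\alpha,\gamma)$ |
|---|---|
| Unnormalized Laplacian [GS18] | $(1,2)$ |
| Normalized (Shi–Malik) Laplacian [GS18] | $(2,2)$ |
| Fokker–Planck diffusion maps [CL06] | $(1,1)$ |
| Nearest-neighbor graphs [CG22] | $(1,1-2/d)$ |

**Rates and minimax theory.** For Lipschitz densities bounded away from zero on a closed manifold, García Trillos, Gerlach, Hein and Slepčev [GGHS20] proved the rate $n^{-1/(2d)}$, up to logarithms. For smoother densities, minimax rates were found by García Trillos, Li and Venkatraman [GLV25] and by Chaubet and Divol [CD25]. Both assume a positive lower bound on the density. Their rates are polynomial, and those of [CD25] are the same for all the weight exponents considered there. Divol [Div26] compares empirical and population spectra at a fixed bandwidth under much weaker assumptions.

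**Cheeger and Buser inequalities for densities.** These were proved for $(1,3)$ in [CMWW20] and extended to other weights in [CMW23]. The first paper also proposed the algorithm 1,3-SpectralClustering and left its convergence as a conjecture.

### 1.3 Contributions

We make three contributions:

1. A classification of all exponents by sample complexity.
2. A finite-sample guarantee for 1,3-spectral clustering, with a lower bound matching its exponent.
3. Convergence of the resulting clusters to the spectral sweep cut.

**Theorem 1.4. Sample Complexity of Spectral Cuts:** *Let $d\ge2$, $\alpha>0$ and $0\le\gamma\le\alpha+2$. There are $c,C>0$, depending only on $d,\alpha,\gamma$, such that for all $B\ge C$ and $0<\delta\le c$:*

- *if $\gamma>2$, then $N_{\alpha,\gamma}(B,\delta)\le (B/\delta)^C$;*
- *if $\gamma=2$, then $\exp(B^c)\le N_{\alpha,\gamma}(B,\delta)\le\exp\big((B/\delta)^C\big)$;*
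- *if $\gamma<2$, then $N_{\alpha,\gamma}(B,\delta)=\infty$.*

In the hard instances, $\Omega$ has exactly two components and $u_2$ is constant on each. So the lower bounds apply to the cut as well as to the eigenfunction.

For $(1,3)$ we analyze the following algorithm. Let $\phi$ be the density of $\mathcal N(0,\epsilon^2\mathrm{Id})$, and let $K=\phi*\phi$.

> **Regularized 1,3-SpectralClustering**
>
> **Input:** points $x_1,\dots,x_n$, bandwidth $\epsilon$, regularizer $\tau$, and balance $b\in(0,1/2)$.
>
> 1. Set $A_{ij}=K(x_i-x_j)/n$, $\ D_i=\sum_jA_{ij}$ and $q_i=\sqrt{D_i+\tau}$.
> 2. Let $\mathbf L$ be the unnormalized Laplacian with edge weights $\epsilon^{-2}q_iA_{ij}q_j$. Let $0=\hat\lambda_1<\hat\lambda_2\le\cdots$ be its eigenvalues. Let $\hat u$ be an eigenvector for $\hat\lambda_2$ with $\|\hat u\|_n=1$.
> 3. Among the sets $S=\{i:\hat u_i>t\}$ with $bn\le|S|\le(1-b)n$, minimize $\sum_{i\in S,\,j\notin S}A_{ij}\big/\min(|S|,n-|S|)$.
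>
> **Output:** the clusters $S$ and $S^c$.

A vector $f\in\mathbb R^n$ is extended to new points by
$$If(z)=\frac{\sum_iq_i\phi(x_i-z)f_i}{\sum_iq_i\phi(x_i-z)} .$$

**Theorem 1.5. Convergence of 1,3-Spectral Clustering:** *For each $d\ge1$ there is $p=p(d)$ with the following property. Suppose that the $(1,3)$-eigenvalues of $\rho$ satisfy $\lambda_{k+1}-\lambda_k\ge g>0$. Put $\Lambda=(2+k+1/g)^p$, and assume*
$$n>k,\qquad n\epsilon^{d+1}\ge\Lambda\log n,\qquad \tau\ge\Lambda\epsilon .$$
*Then the span of the first $k$ eigenvectors of $\mathbf L$ has an orthonormal basis $e_1=1,e_2,\dots,e_k$ such that*
$$\mathbb E\min\Big\{1,\ \max_{j\le k}\big(|\hat\lambda_j-\lambda_j|+\|e_j-u_j\|_n^2+\|Ie_j-u_j\|^2\big)\Big\}\le\Lambda\int_\Omega\min(\rho,\tau)\sum_{j\le k}u_j^2\,dx .$$

The right side tends to $0$ with $\tau$, by dominated convergence. So the eigenpairs converge for every Lipschitz density with an eigengap.

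For $k=2$ we have $e_2=\pm\hat u$. With the smallest permitted $\epsilon$ and $\tau$, the risk of $I\hat u$ on $\mathcal P_{1,3}(B)$, for $B\ge2$, is at most
$$B^{C}\,(\log n/n)^{1/(d+1)},\qquad C=C(d).$$
No other algorithm, and no other choice of $(\alpha,\gamma)$, improves this exponent.

**Theorem 1.6. The Exponent is Optimal:** *Let $d,\alpha,\gamma$ be as in Theorem 1.4, and let $\kappa>0$. There are $B,c>0$ such that, for every $n$, every estimator has risk at least $c\,n^{-1/(d+1)-\kappa}$ on some density in $\mathcal P_{\alpha,\gamma}(B)$.*

**Theorem 1.7. The Clusters Converge to the Spectral Sweep Cut:** *Suppose that the $(1,3)$-eigenvalues satisfy $\lambda_2<\lambda_3$, and that $\mu(u_2=t)=0$ for all $t$. Suppose also that the sparsity of $\{u_2>t\}$ has a unique minimizer $t^*$, that it is continuous at $t^*$, and that $b<\mu(u_2>t^*)<1-b$. Take $\epsilon=(\log^2n/n)^{1/(d+1)}$ and $\tau=\epsilon\log n$.*

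*Then, up to exchanging the two clusters, the fraction of points on which the output disagrees with $\{u_2>t^*\}$ tends to $0$ in probability.*

### 1.4 Differences between our work and past work

1. The minimax results above assume a lower bound on $\rho$, and this hides the transition in Theorem 1.4. Our lower bounds hold for all estimators, regardless of running time.
2. Our algorithm keeps the reweighting $D^{1/2}AD^{1/2}$ of [CMWW20], with three changes. It uses a larger bandwidth, because at their bandwidth $n^{-1/d}$ the eigenvector does not converge to $u_2$ for any density with connected $\Omega$ (Appendix A). It adds $\tau$ to the degrees, a device from community detection [CCT12, QR13]. Finally, it sweeps over balanced cuts, using the discrete analog of $(1,2)$-sparsity.
3. Some eigengap is needed for the target to be defined. Gaussian mixtures have none at $(1,3)$ (compare [CMW23]), and our theorems do not cover them. All our constants depend on the dimension.

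#### 1.4.1 Technical Contribution

Cutting off a function where $\rho\approx t$ costs energy about $t^{\gamma-2}$ per unit volume. So regions too thin to be sampled are harmless when $\gamma>2$. For $\gamma\le2$ we show that such regions can determine the cut. We interlace two clusters so finely that bridges of negligible total mass join them firmly. The geometry resembles an Osgood curve, or the fractal capacitors of circuit design [SHS+98].

For the algorithm, the main danger is a spurious eigenvector supported where samples are scarce. Our key lemma shows that an eigengap by itself forces every small ball centered in $\Omega$ to have mass at least $cr^{d+1}$. This replaces the usual assumptions on the density and its boundary. The regularizer then absorbs the constant factors lost near $\{\rho=0\}$.

Several tools are borrowed. Comparing spectra by interpolation follows [BIK14, GGHS20], and bounding residuals in a dual norm follows [GLV25]. Writing a Gaussian kernel energy as a conditional variance is familiar from work on the heat flow, such as [KO25]. The key lemma uses De Giorgi's iteration.

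## 2 Paper Organization

Section 3 proves Theorem 1.5 and is the longest part of the paper. Section 4 deduces Theorem 1.7. Section 5 proves the upper bounds of Theorem 1.4. Section 6 proves its lower bounds and Theorem 1.6, and can be read on its own. Section 7 lists open problems, and Appendix A treats the bandwidth $n^{-1/d}$.

## 3 Convergence of 1,3-Spectral Clustering

### 3.1 Proof Strategy and Notation

We first show that the graph has no extra small eigenvalues. We then show that truncated eigenfunctions of $\rho$ are approximate eigenvectors of the graph.

In this section, $C$, $1/c$ and the constants in $O(\cdot)$ are bounded by powers of $2+k+1/g$. The exponents depend on $d$ but not on $p$. We choose $p$ last, so $\eta:=\Lambda^{-1/2}$ is as small as needed relative to these constants. The letter $\nu$ denotes an exponent that depends only on $d$ and may grow from line to line. Put
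$$\mathcal E(f)=\int_\Omega\rho^3|\nabla f|^2,\qquad U^2=\sum_{j\le k}u_j^2,\qquad \omega=\int_\Omega\min(\rho,\tau)\,U^2dx,$$
$$\rho_\epsilon=\rho+\epsilon,\qquad\rho_\tau=\rho+\tau,\qquad\sigma=\sqrt{\epsilon/\rho_\epsilon},\qquad[h]=1+|h|/\epsilon .$$

We may assume $\omega\le1/\Lambda$, since otherwise there is nothing to prove. As $U\ge1$ and $\rho\le C$, we have $\omega\ge c\min(1,\tau)$. Hence $\tau\le1$ and
$$1/n\le 1/(n\epsilon^d)\le\epsilon\le\tau\le C\omega.\tag{3.1}$$

On the graph, write $\mathcal E_n(f)=\langle f,\mathbf Lf\rangle_n$ and $\|f\|_*^2=\|f\|_n^2+\mathcal E_n(f)$. With two arguments, $\mathcal E$ and $\mathcal E_n$ denote the bilinear forms. For $z\in\mathbb R^d$, let
$$m(z)=\frac1n\sum_iq_i\phi(x_i-z),\qquad \pi_z(i)=\frac{q_i\phi(x_i-z)}{n\,m(z)} .$$
The symbols $\mathrm E_z,\operatorname{Var}_z,\operatorname{Cov}_z$ refer to a random index $i\sim\pi_z$, and $X=x_i$. Thus $If(z)=\mathrm E_zf$. Since $K(x-y)=\int\phi(x-z)\phi(y-z)\,dz$, we have the exact identities
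$$\mathcal E_n(f,f')=\epsilon^{-2}\int_{\mathbb R^d}m^2\operatorname{Cov}_z(f,f')\,dz,\qquad\nabla If(z)=\epsilon^{-2}\operatorname{Cov}_z(f,X).\tag{3.2}$$

### 3.2 Key Technical Lemma: An Eigengap Forces Small Balls to Carry Mass

**Lemma 3.1.** *For all $x\in\Omega$ and $0<r\le\tau$, we have $\mu(\mathbb B(x,r))\ge c\,(\rho(x)+r)\,r^d$.*

*Proof.* Let $\zeta$ be a bounded Lipschitz function vanishing on $\{\rho>\tau\}$. By Cauchy–Schwarz, $\sum_{j\le k}\langle\zeta,u_j\rangle^2\le\omega\|\zeta\|^2$. Therefore
$$\mathcal E(\zeta)\ge\lambda_{k+1}(1-\omega)\|\zeta\|^2\ge\tfrac g2\|\zeta\|^2 .$$

Define
$$h_j=2^{-j-3}r,\qquad r_j=r/2+4h_j,\qquad m_j=\mu(\mathbb B(x,r_j)),\qquad y_j=\frac{m_j}{c_0h_j^{d+1}} .$$
Suppose $y_j<1$. Applying (1.1) to balls of radius $h_j$ shows that $\rho\le y_j^{1/(d+1)}h_j\le\tau$ on $\mathbb B(x,r_j-h_j)$. Let $\zeta$ equal $1$ on $\mathbb B(x,r_{j+1})$, vanish outside $\mathbb B(x,r_j-h_j)$, and have slope at most $1/h_j$. The inequality above gives $\frac g2m_{j+1}\le y_j^{2/(d+1)}m_j$, that is,
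$$y_{j+1}\le 2^{d+2}g^{-1}\,y_j^{2/(d+1)}\,y_j .$$

If $y_0<\min\{1,(2^{-d-2}g)^{(d+1)/2}\}$, then $y_j$ is nonincreasing by induction. Then $\mu(\mathbb B(x,r/2))\le m_j\to0$, which is impossible for $x\in\Omega$. So $y_0\ge c$, which says $\mu(\mathbb B(x,r))\ge cr^{d+1}$. This proves the lemma when $\rho(x)\le r$, and (1.1) proves it when $\rho(x)>r$. ∎

### 3.3 Properties of the Sample

Partition $\Omega$ into the Voronoi regions of a maximal $\epsilon$-separated subset, and let $S(z)$ be the region containing $z$. Each region has diameter at most $2\epsilon$. It contains the part of $\Omega$ within distance less than $\epsilon/2$ of its center. By Lemma 3.1,
$$\mu(S(z))\ge c\,\rho_\epsilon(z)\,\epsilon^d .\tag{3.3}$$
In particular there are at most $n$ regions. Put $\vartheta(z)=\mu_n(S(z))/\mu(S(z))$.

We use the relative Vapnik–Chervonenkis inequality [BBL05, Theorem 5.1]. It states that, with probability at least $1-1/n$, every axis-parallel box $R$ satisfies
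$$|\mu_n(R)-\mu(R)|\le C_d\Big(\sqrt{\mu(R)\log n/n}+\log n/n\Big).\tag{3.4}$$

**Lemma 3.2.** *On an event $\mathcal G$ of probability at least $1-2/n$, inequality (3.4) and the following statements hold.*

*(a) $|\vartheta-1|\le C\eta\sigma$ on $\Omega$.*

*(b) $|q_i-\sqrt{\rho_\tau(z)}|\le C\sqrt\epsilon\,[x_i-z]$ for all $i$ and all $z\in\mathbb R^d$.*

*(c) Let $Q$ be a polynomial with standard Gaussian mean $\bar Q$. For all $z\in\mathbb R^d$,*
$$m(z)\,\mathrm E_zQ\Big(\frac{X-z}\epsilon\Big)=\sqrt{\rho_\tau}\,\big(\rho\,\bar Q+O_Q(\sigma\rho_\epsilon)\big).$$

*(d) $m\ge c\sqrt{\rho_\tau}\,\rho_\epsilon$ on $\Omega$.*

*Proof.* By (3.3), $n\mu(S(z))\ge c\,\eta^{-2}\sigma(z)^{-2}\log n$. Chernoff's inequality and a union bound give (a) with probability at least $1-1/n$. Assume also (3.4).

Let $\psi$ be a polynomial times a Gaussian. Applying the fundamental theorem of calculus in each coordinate gives
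$$\psi(y)=\int\pm\,\partial_1\cdots\partial_d\psi(t)\,\mathbf 1\{y\in R_t\}\,dt .$$
Here $R_t$ is the half-open box with opposite corners $0$ and $t$, and the sign depends on the orthant of $t$. We have $\mu(z+\epsilon R_t)\le\rho_\epsilon(z)\epsilon^d(1+|t|)^{d+1}$ and $\log n/n\le\epsilon^{d+1}$. Apply (3.4) under the integral, and then use the Lipschitz bound on $\rho$. The result is
$$\frac1{n\epsilon^d}\sum_i\psi\Big(\frac{x_i-z}\epsilon\Big)=\rho(z)\int\psi+O_\psi\big(\sqrt{\epsilon\rho_\epsilon(z)}\big).\tag{3.5}$$
Note that $\sqrt{\epsilon\rho_\epsilon}=\sigma\rho_\epsilon$.

In particular $|D_i-\rho(x_i)|\le C\sqrt{\epsilon\rho_\epsilon(x_i)}$, so $|q_i-\sqrt{\rho_\tau(x_i)}|\le C\sqrt\epsilon$. Since $|\sqrt{\rho_\tau(x)}-\sqrt{\rho_\tau(z)}|\le\sqrt{|x-z|}$, this proves (b).

For (c), replace $q_i$ by $\sqrt{\rho_\tau(z)}$ and use (3.5). By (b) and (3.5), the replacement costs $O_Q(\sqrt\epsilon\,\rho_\epsilon)$, and $\sqrt\epsilon\le\sigma\sqrt{\rho_\tau}$.

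For (d), keep only the points $x_i\in S(z)$. They satisfy $q_i\ge\frac12\sqrt{\rho_\tau(z)}$ and $\phi(x_i-z)\ge c\epsilon^{-d}$. Now use (a) and (3.3). ∎

### 3.4 The Graph Has No Spurious Eigenvalues

Let $\Pi$ be the law of a pair $(i,z)$, where $i$ is uniform and $z$ is drawn from $\mu$ conditioned on $S(x_i)$. Under $\Pi$, the point $z$ has law $\vartheta\mu$, and $|x_i-z|\le2\epsilon$.

**Lemma 3.3.** *On $\mathcal G$, every $f\in\mathbb R^n$ satisfies*
$$\mathcal E(If)\le(1+C\eta)\,\mathcal E_n(f),\qquad\big|\|If\|-\|f\|_n\big|\le C\eta\|f\|_*,\tag{3.6}$$
$$\int\frac{\rho_\tau(z)}\epsilon\,\big(f_i-If(z)\big)^2\,d\Pi\le C\,\mathcal E_n(f).\tag{3.7}$$
*Moreover, $\hat\lambda_{k+1}\ge\lambda_k+g/2$.*

*Proof.* Fix $z\in\Omega$. By (d), the error term in (c) is $O(\sigma m)$. Taking $Q$ constant or quadratic gives
$$\sqrt{\rho_\tau}\,\rho\le(1+C\sigma)m,\qquad \mathrm E_z\big[(X-z)(X-z)^T\big]\preceq(1+C\sigma)\epsilon^2\,\mathrm{Id}.$$
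By (3.2) and Cauchy–Schwarz,
$$\rho^3|\nabla If|^2\le\frac\rho{\rho_\tau}(1+C\sigma)\,\epsilon^{-2}m^2\operatorname{Var}_zf .$$
The regularizer now removes the loss $C\sigma$, because $\rho\sigma/\rho_\tau\le\sqrt{\epsilon\rho}/(\rho+\tau)\le\sqrt{\epsilon/\tau}\le\eta$. Integrating proves the first half of (3.6).

If $x_i\in S(z)$, then (b), (c) and (3.3) give
$$\pi_z(i)\ge\frac{c}{n\rho_\epsilon(z)\epsilon^d}\ge\frac{c}{n\mu(S(z))}.$$
So the left side of (3.7) is at most $C\int_\Omega\epsilon^{-1}\rho\rho_\tau\operatorname{Var}_zf\,dz$. By (d), $\epsilon^{-1}\rho\rho_\tau\le C\epsilon^{-2}m^2$, which proves (3.7). The second half of (3.6) follows from (3.7), (a) and $\rho_\tau/\epsilon\ge\eta^{-2}$.

Finally, suppose $\hat\lambda_{k+1}\le\lambda_{k+1}$, as otherwise we are done. On the span of the first $k+1$ eigenvectors we then have $\|f\|_*\le C\|f\|_n$. By (3.6), $I$ is injective on this span, and the Rayleigh quotient on its image is at most $(1+C\eta)\hat\lambda_{k+1}$. Hence $\lambda_{k+1}\le\hat\lambda_{k+1}+C\eta\le\hat\lambda_{k+1}+g/2$. ∎

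### 3.5 Truncating the Eigenfunctions

The eigenfunctions can be unbounded near $\{\rho=0\}$, so we truncate them. Mollifying the indicator of $\{\rho\ge3\tau\}$ at radius $\tau$ gives a smooth function $\chi$ with values in $[0,1]$. It vanishes on $\{\rho\le2\tau\}$, equals $1$ on $\{\rho\ge4\tau\}$, and satisfies $|\nabla^j\chi|\le C\rho_\tau^{-j}$ for $j=1,2$.

Let $u=\sum_{j\le k}a_ju_j$ with $|a_j|\le1$. Put $w=\chi u$, extended by zero, and let $v\in\mathbb R^n$ be the restriction of $w$ to the sample.

**Lemma 3.4.** *We have*
$$\|u-w\|^2+\mathcal E(u-w)+\big|\|w\|^2-\|u\|^2\big|+|\mathcal E(w)-\mathcal E(u)|\le C\omega.\tag{3.8}$$
*There is also a function $F\ge0$ on $\mathbb R^d$, with $F(y)\le F(x)[x-y]^\nu$ for all $x,y$, such that*
$$\tau\int F^2dx\le C\omega,\qquad\int\rho F^4dx\le Cn\omega^2,\tag{3.9}$$
$$|w|+\rho_\tau|\nabla w|\le CF,\qquad|\nabla w(y)-\nabla w(x)|\le C\sqrt\epsilon\,\frac{F(x)}{\rho_\tau(x)^{3/2}}\,[x-y]^\nu.\tag{3.10}$$

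*Proof.* Put $\zeta=1-\chi$ and $u'=\sum a_j\lambda_ju_j$. Then $\mathcal E(u,\cdot)=\langle u',\cdot\rangle$ and $|u|+|u'|\le CU$. Thus
$$\mathcal E(u,\zeta u)=\langle u',\zeta u\rangle,\qquad\mathcal E(\zeta u)=\langle u',\zeta^2u\rangle+\int\rho^3u^2|\nabla\zeta|^2 .$$
These quantities, and the two $L^2$ terms in (3.8), are bounded in absolute value by $C\int_{\rho\le4\tau}\rho U^2\le C\omega$. This proves (3.8).

Define
$$F(x)^2=\int_{\rho\ge\tau/2}U(y)^2\,\rho_\tau(y)^{-d}\Big(1+\frac{|x-y|}{\rho_\tau(y)}\Big)^{-d-1}dy .$$
The growth bound on $F$ follows from $\rho_\tau\ge\epsilon$. Since $\int_{\rho\ge\tau/2}U^2\le2\omega/\tau$, Tonelli's theorem gives the first half of (3.9). Since $\rho(x)\le\rho_\tau(y)+|x-y|$, we also have $\rho F^2\le2\omega\tau^{-d}$. So $\int\rho F^4\le C\omega^2\tau^{-d-1}\le Cn\omega^2$.

It remains to prove (3.10). If $\rho(x)<\tau$, then $w$ vanishes on $\mathbb B(x,\tau)$. Suppose $\rho(x)\ge\tau$, and rescale $\mathbb B(x,\rho(x)/2)$ to the unit ball. After division by a constant, the equation $\operatorname{div}(\rho^3\nabla u_j)+\lambda_j\rho u_j=0$ becomes uniformly elliptic, with coefficients bounded in Lipschitz norm.

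For such an equation, the $C^{1,1/2}$ norm of a solution on the half ball is at most $C$ times its $L^2$ norm on the ball [GT01, Theorems 8.17 and 8.32]. That $L^2$ norm is at most $CF(x)$. This proves the first bound in (3.10). For $|x-y|\le\rho_\tau(x)/8$, it also proves
$$|\nabla w(y)-\nabla w(x)|\le CF(x)\,\rho_\tau(x)^{-3/2}\,|x-y|^{1/2}.$$
For $|x-y|>\rho_\tau(x)/8$, use the first bound at both points, together with $1\le C\sqrt{\epsilon/\rho_\tau(x)}\,[x-y]$. ∎

Moving the argument of $F$ or $\rho_\tau$ by $h$ costs a factor of at most $[h]^\nu$. Gaussian kernels absorb such factors, and we use this freely. In particular,
$$|w(y)-w(x)|\le C\epsilon\,\frac{F(x)}{\rho_\tau(x)}\,[x-y]^\nu.\tag{3.11}$$

### 3.6 Bounding the Residual

**Lemma 3.5.** *Let $u=u_j$ with $j\le k$. On $\mathcal G$, every $f\in\mathbb R^n$ satisfies*
$$|\mathcal E_n(v,f)-\lambda_j\langle v,f\rangle_n|\le C\sqrt\omega\,\|f\|_* .$$

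*Proof.* We show that each step in the chain
$$\mathcal E_n(v,f)\ \approx\ \int m^2\,\nabla w\cdot\nabla If\ \approx\ \mathcal E(w,If)\ \approx\ \lambda_j\langle w,If\rangle\ \approx\ \lambda_j\langle v,f\rangle_n$$
has error $O(\sqrt\omega\|f\|_*)$.

*First step.* Write $w(X)=w(z)+\nabla w(z)\cdot(X-z)+R_z$. By (3.2), the error is $\epsilon^{-2}\int m^2\operatorname{Cov}_z(R_z,f)\,dz$. By (3.10) and Lemma 3.2(c), $m^2\,\mathrm E_zR_z^2\le C\epsilon^3F(z)^2$ for all $z\in\mathbb R^d$. Cauchy–Schwarz bounds the error by $C(\epsilon\int F^2)^{1/2}\mathcal E_n(f)^{1/2}$, and (3.9) applies.

*Second step.* On the support of $w$ we have $\rho\ge2\tau$. There Lemma 3.2(c) gives $|m^2-\rho^3|\le C\rho^3\sqrt{\tau/\rho}$. So the error is at most $C(\tau\int\rho^2|\nabla w|^2)^{1/2}\mathcal E(If)^{1/2}$. Now use (3.10), (3.9) and (3.6).

*Third step.* The function $If$ has finite energy, so $\mathcal E(u,If)=\lambda_j\langle u,If\rangle$. Use (3.8) and (3.6) to replace $u$ by $w$.

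*Fourth step.* We have
$$\langle v,f\rangle_n-\langle w,If\rangle=\int\big(w(x_i)-w(z)\big)f_i\,d\Pi+\int w(z)\big(f_i-If(z)\big)\,d\Pi+\int(\vartheta-1)\,w\,If\,d\mu .$$
Apply Cauchy–Schwarz to the three terms, using (3.11), (3.7) and Lemma 3.2(a) respectively. They are bounded by $C\|f\|_*$ times the square roots of
$$\int\frac{\epsilon^2\rho}{\rho_\tau^2}F^2,\qquad\int\frac{\epsilon\rho}{\rho_\tau}F^2,\qquad\int\frac{\epsilon\rho}{\rho_\epsilon}F^2 .$$
Each of these is at most $\epsilon\int F^2\le C\omega$. ∎

### 3.7 Bounding the Rayleigh Quotient

The residual bound locates the eigenvalues only to accuracy $\sqrt\omega$. Accuracy $\omega$ comes from the averaging in the next lemma.

**Lemma 3.6.** *We have $\mathbb E\big|\|v\|_n^2-\|u\|^2\big|\le C\omega$ and $\mathbb E\big[\mathbf 1_{\mathcal G}\,|\mathcal E_n(v)-\mathcal E(u)|\big]\le C\omega$.*

*Proof.* The variable $\|v\|_n^2$ has mean $\|w\|^2$ and variance at most $Cn^{-1}\int\rho F^4\le C\omega^2$. With (3.8), this proves the first claim.

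For the second, write
$$\mathcal E_n(v)=\frac1{n^2}\sum_{i\ne j}q_iq_jH(x_i,x_j),\qquad H(x,y)=\frac{K(x-y)\,(w(x)-w(y))^2}{2\epsilon^2}.$$
By Lemma 3.2(b), $q_iq_j=\frac12(q_i^2+q_j^2)+O(\epsilon[x_i-x_j]^2)$. By (3.1), $q_i^2=\frac1n\sum_{l\ne i,j}K(x_i-x_l)+O(\tau)$. So on $\mathcal G$ we have $\mathcal E_n(v)=T+O(\tau Y)$, where
$$T=\frac1{n^3}\sum_{i,j,l\text{ distinct}}H(x_i,x_j)K(x_i-x_l),\qquad Y=\frac1{n^2}\sum_{i\ne j}H(x_i,x_j)[x_i-x_j]^2 .$$
By (3.11), $\tau\,\mathbb EY\le C\tau\int F^2\le C\omega$. It remains to estimate the mean and variance of $T$.

*Mean.* Up to a factor $1+O(1/n)$, the mean is
$$\iint H(x,x+h)\,\rho(x)\,\rho(x+h)\,(K*\rho)(x)\,dx\,dh .$$
The increment $w(x+h)-w(x)$ is the mean of $h\cdot\nabla w(x+th)$ over $t\in[0,1]$. Bounding the variance of this function of $t$ by (3.10) gives
$$(w(x+h)-w(x))^2=\int_0^1\big(h\cdot\nabla w(x+th)\big)^2dt+O\big(\epsilon^3F(x)^2\rho_\tau(x)^{-3}[h]^\nu\big).$$
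By the Lipschitz condition,
$$\rho(x)\,\rho(x+h)\,(K*\rho)(x)=\rho(x+th)^3+O\big(\epsilon\rho_\tau(x)^2[h]^3\big).$$
Both errors contribute $O(\epsilon\int F^2)$ to the double integral. In the main term, substitute $z=x+th$ and use $\int K(h)hh^Tdh=2\epsilon^2\mathrm{Id}$. We obtain $\mathbb ET=\mathcal E(w)+O(\omega)$.

*Variance.* Let $G$ be the symmetrization of $H(x,y)K(x-z)$, and let $\Gamma(h)=\epsilon^{-d}e^{-|h|/\epsilon}$. By (3.11),
$$0\le G(x,y,z)\le C\,F(x)^2\rho_\tau(x)^{-2}\,\Gamma(x-y)\,\Gamma(x-z).$$
Also $\Gamma*\rho\le C\rho_\tau$ and $\Gamma^2*\rho\le C\epsilon^{-d}\rho_\tau$. Hoeffding's variance formula for U-statistics [Hoe48] gives
$$\operatorname{Var}T\le C\sum_{r=1}^3n^{-r}\,\mathbb E\Big[\mathbb E\big[G(x_1,x_2,x_3)\mid x_1,\dots,x_r\big]^2\Big]\le\frac Cn\sum_{r=1}^3\int\rho F^4\,(n\epsilon^d\rho_\tau)^{1-r}.$$
Since $n\epsilon^d\rho_\tau\ge1$, this is at most $C\omega^2$. Now apply (3.8). ∎

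### 3.8 Proof of Theorem 1.5

Let $w_j=\chi u_j$, and let $v^j$ be its restriction to the sample. Define
$$Z=\omega+\max_{j,l\le k}\Big(|\langle v^j,v^l\rangle_n-\delta_{jl}|+|\mathcal E_n(v^j,v^l)-\lambda_j\delta_{jl}|+\|v^j-u_j\|_n^2\Big).$$
Lemma 3.6, polarization and (3.8) give $\mathbb E[\mathbf 1_{\mathcal G}Z]\le C\omega$. By Markov's inequality and (3.1), the event $\mathcal G\cap\{Z\le c\}$ fails with probability at most $C\omega$. It therefore suffices to bound all the errors by $CZ$ on this event, for a small enough $c$.

Let $\mathsf P$ be the projection onto the first $k$ eigenvectors of $\mathbf L$, and put $f=v^j-\mathsf Pv^j$. By Lemmas 3.3 and 3.5,
$$c\|f\|_*^2\le\mathcal E_n(f)-\lambda_j\|f\|_n^2=\mathcal E_n(v^j,f)-\lambda_j\langle v^j,f\rangle_n\le C\sqrt\omega\,\|f\|_* .$$
So $\|v^j-\mathsf Pv^j\|_*^2\le C\omega$.

The projection $\mathsf P$ is orthogonal for both $\langle\cdot,\cdot\rangle_n$ and $\mathcal E_n$. Hence the Gram matrices of $\mathsf Pv^1,\dots,\mathsf Pv^k$ for these two forms are $\mathrm{Id}+O(Z)$ and $\operatorname{diag}(\lambda_j)+O(Z)$. These vectors are thus a basis of the range of $\mathsf P$, and the min-max principle gives $|\hat\lambda_j-\lambda_j|\le CZ$.

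The constant vector $1$ lies in the range of $\mathsf P$, and $\|\mathsf Pv^1-1\|_n^2\le Z$. Applying Gram–Schmidt to $1,\mathsf Pv^2,\dots,\mathsf Pv^k$ gives an orthonormal basis with $\|e_j-\mathsf Pv^j\|_n^2\le CZ$. On the range of $\mathsf P$ we have $\|\cdot\|_*\le C\|\cdot\|_n$, so
$$\|e_j-v^j\|_*^2\le CZ.\tag{3.12}$$
In particular $\|e_j-u_j\|_n^2\le CZ$.

Finally, (3.11) and Lemma 3.2(c),(d) give $|Iv^j-w_j|\le C\epsilon F/\rho_\tau$ on $\Omega$. Hence $\|Iv^j-w_j\|^2\le C\omega$. Together with (3.6), (3.8) and (3.12), this yields $\|Ie_j-u_j\|^2\le CZ$. ∎

## 4 The Clusters Converge to the Spectral Sweep Cut (proof of Theorem 1.7)

Write $u=u_2$, $w=w_2$ and $v=v^2$. For large $n$, Section 3 applies with $k=2$, and $\omega\to0$. After fixing the sign of $\hat u$, we have in probability
$$\|\hat u-u\|_n\to0,\qquad\mathcal E_n(\hat u-v)\to0,\qquad\sup_t|\mu_n(\hat u>t)-\mu(u>t)|\to0.\tag{4.1}$$
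The last limit follows from the first, since the law of $u$ has no atoms. By passing to subsequences, we may treat these limits as almost sure and assume that $\mathcal G$ holds eventually.

Let $\operatorname{Per}(t)$ be the $\rho^2$-weighted perimeter of $\{u>t\}$. Put
$$\mathrm{TV}_n(f)=\frac{\sqrt\pi}{2n\epsilon}\sum_{i,j}A_{ij}|f_i-f_j|,\qquad\operatorname{Per}_n(t)=\mathrm{TV}_n(\mathbf 1_{\hat u>t}).$$
The algorithm minimizes $\operatorname{Per}_n(t)/\min\{\mu_n(\hat u>t),\mu_n(\hat u\le t)\}$ over balanced thresholds.

**Step 1: if $t_n\to t$, then $\liminf\operatorname{Per}_n(t_n)\ge\operatorname{Per}(t)$.** This is a local form of the lower bound in [GS16].

Fix an open set $O$ with compact closure in $\Omega$, and take a grid of side $\epsilon/\log n$. By (3.4), $\mu_n(R)/\mu(R)\to1$ uniformly over grid cubes $R$ near $O$. On each such cube, let $f_n$ be the average of $\mathbf 1_{\hat u>t_n}$ over its sample points. By (4.1), the continuity of $u$ and $\mu(u=t)=0$, we have $f_n\to\mathbf 1_{u>t}$ in $L^1$ near $O$.

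Let $K_1$ be the density of $\mathcal N(0,2\,\mathrm{Id})$. Jensen's inequality on pairs of cubes gives, for each fixed $r$,
$$\operatorname{Per}_n(t_n)\ge(1-o(1))\frac{\sqrt\pi}2\int_{|h|\le r}K_1(h)\int_O\rho(x)^2\,\frac{|f_n(x+\epsilon h)-f_n(x)|}\epsilon\,dx\,dh .$$
The difference quotients converge as distributions to $h\cdot D\mathbf 1_{u>t}$. Apply Fatou's lemma and the lower semicontinuity of total variation, and then let $r\to\infty$ and $O\uparrow\Omega$. Since $\int K_1(h)|h_1|\,dh=2/\sqrt\pi$, the claim follows.

**Step 2: $\operatorname{Per}_n\to\operatorname{Per}$ in $L^1(\mathbb R)$.** By the coarea formula,
$$\int\operatorname{Per}_n(t)\,dt=\mathrm{TV}_n(\hat u),\qquad\int\operatorname{Per}(t)\,dt=\int\rho^2|\nabla u|=:V\le\sqrt{\lambda_2}.$$
Step 1 and Fatou's lemma give $\liminf\mathrm{TV}_n(\hat u)\ge V$.

Since $\frac1n\sum_{i,j}A_{ij}/(q_iq_j)\le\frac1n\sum_iD_i/q_i^2\le1$, Cauchy–Schwarz gives $\mathrm{TV}_n(\hat u-v)\le C\mathcal E_n(\hat u-v)^{1/2}\to0$. Since $\rho\ge2\tau$ on the support of $w$,
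$$\mathbb E\,\mathrm{TV}_n(v)\le\frac{\sqrt\pi}{2\epsilon}\iint K(h)\,(\rho(z)+|h|)^2\,|h\cdot\nabla w(z)|\,dz\,dh\le\Big(1+\frac{C\epsilon}\tau\Big)\int\rho^2|\nabla w| .$$
The right side tends to $V$, because $\int\rho^2|\nabla(w-u)|\le\mathcal E(w-u)^{1/2}\to0$.

Thus the nonnegative variables $\mathrm{TV}_n(v)$ are asymptotically at least $V$, and their means are asymptotically at most $V$. So they converge to $V$ in probability, and so does $\mathrm{TV}_n(\hat u)$. By Step 1 and dominated convergence, $\int(\operatorname{Per}-\operatorname{Per}_n)_+\to0$. Along a further subsequence, the claim follows.

**Step 3: conclusion.** By Step 2 and continuity at $t^*$, there are thresholds $s_n\to t^*$ with $\operatorname{Per}_n(s_n)\to\operatorname{Per}(t^*)$. By (4.1), they are eventually balanced, and the thresholds $t_n$ chosen by the algorithm stay bounded. By Step 1 and the optimality of $t_n$, any limit point of $t_n$ gives a cut at least as sparse as $\{u>t^*\}$. Uniqueness forces $t_n\to t^*$, and (4.1) completes the proof. ∎

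## 5 Upper Bounds for All $\gamma\ge2$

In Sections 5 and 6, $c$ and $C$ depend only on $d,\alpha,\gamma$, and $B\ge2$.

**Lemma 5.1.** *Let $\gamma\ge2$. Let $\rho,\tilde\rho\in\mathcal P_{\alpha,\gamma}(B)$ have principal eigenfunctions $u,\tilde u$, extended by zero. If $\|\rho-\tilde\rho\|_\infty\le t^3$ with $0<t\le1/2$, then*
$$\min_\pm\int\rho\,(u\pm\tilde u)^2\le B^C\xi^{\,c},\qquad\text{where}\quad\xi=t^{\min(1,\alpha)}+\frac{t^{\gamma-2}}{\log^2t}.$$

*Proof.* Exchanging $\rho$ and $\tilde\rho$ changes the left side by at most $4Bt^3$. So we may assume $\tilde\lambda_2\le\lambda_2$. Since $\max\rho\ge1/B$, we have $\int\rho^\alpha\ge B^{-C}$. Two disjoint tent functions near the maximum show that $\lambda_2\le B^C$.

Use the logarithmic cutoff
$$\chi=\min\Big\{1,\ \frac{(\log(\tilde\rho/t^2))_+}{\log(1/t)}\Big\},\qquad f=\chi\tilde u .$$
Testing the equation for $\tilde u$ against $\chi^2\tilde u$ gives
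$$\int\tilde\rho^\gamma|\nabla f|^2=\tilde\lambda_2\int\tilde\rho^\alpha f^2+\int\tilde\rho^\gamma\tilde u^2|\nabla\chi|^2\le\lambda_2+\frac{B\,t^{\gamma-2}}{\log^2t}.$$
On the support of $f$ we have $|\rho/\tilde\rho-1|\le t$. Also $\int_{\tilde\rho<t}\tilde\rho^\alpha(1+\tilde u^2)\le2Bt^\alpha$. Therefore
$$\int\rho^\gamma|\nabla f|^2\le\lambda_2+B^C\xi,\qquad\Big|\int\rho^\alpha f^2-1\Big|+\Big|\int\rho^\alpha f\Big|+\int\rho^\alpha(f-\tilde u)^2\le B^C\xi .$$

Decompose $f=a_1u_1+a_2u+f^\perp$ in $L^2(\rho^\alpha dx)$. Then $a_1^2\le B^C\xi$, and the eigengap gives
$$\int\rho^\gamma|\nabla f|^2\ge\lambda_2\Big(\int\rho^\alpha f^2-a_1^2\Big)+\frac1B\int\rho^\alpha(f^\perp)^2 .$$
Hence $\int\rho^\alpha(f^\perp)^2+|a_2^2-1|\le B^C\xi$. For one choice of sign, $h=u\pm\tilde u$ therefore satisfies $\int\rho^\alpha h^2\le B^C\xi$.

If $\alpha\le1$, then $\rho\le C\rho^\alpha$ and we are done. If $\alpha>1$, use Hölder's inequality and $\int h^2\le4B$. ∎

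*Proof of the upper bounds in Theorem 1.4.* Let $h=n^{-1/(2d+2)}$ and $\hat\rho(x)=h^{-d}\mu_n(x+[0,h]^d)$. Inequality (3.4) holds for every distribution. It gives $\|\hat\rho-\rho\|_\infty\le r_n:=Cn^{-1/(2d+3)}$ with probability at least $1-1/n$.

Fix a sequence that is dense in $\mathcal P_{\alpha,\gamma}(B)$ for the uniform norm. Output the principal eigenfunction of its first member within $2r_n$ of $\hat\rho$, or $0$ if there is none. Lemma 5.1 applies with $t^3=3r_n$ once $n\ge C$. The risk is at most $B^Cn^{-c}$ when $\gamma>2$, and at most $B^C(\log n)^{-c}$ when $\gamma=2$. ∎

## 6 Classical Spectral Cuts Need Exponentially Many Samples

### 6.1 Our density function

Fix integers $M\ge6$ and $J\ge1$, and put
$$s=M^{-2},\qquad a=\frac{1-3/M}M,\qquad\ell_j=a^j,\qquad V_j=M^{dj}\ell_j^d=(1-3/M)^{dj}.$$
We construct open boxes, called **plates**, and cubes, called **cells**. Each plate is red or blue. There are $M^{dj}$ cells of level $j$, each of side $\ell_j$. One face of such a cell lies on a red plate of level $j$, and the opposite face lies on a blue plate of level $j$. We say that these two plates **carry** the cell.

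**Level 0.** The only cell is $[0,1]^d$. It is carried by the red **root** $(-1,0)\times(0,1)^{d-1}$ and the blue root $(1,2)\times(0,1)^{d-1}$.

**From level $j<J$ to level $j+1$.** We put two interlocking combs in each cell. Choose coordinates in which the cell is $[0,1]^d$, with red face $x_1=0$ and blue face $x_1=1$. For $0\le i\le M$, let $y_i=s+i(s+a)$, and add the plate
$$T_i\times(y_i,y_i+s)\times(s,1-s)^{d-2}.$$
For even $i$ the plate is red and $T_i=(-s,1-s)$. For odd $i$ it is blue and $T_i=(s,1+s)$. Note that $y_M+s\le1-s$. Each new plate reaches slightly into the carrying plate of its own color, which we call its **parent**.

For $0\le i<M$, divide the box
$$[s,s+Ma]\times[y_i+s,y_{i+1}]\times[s,s+Ma]^{d-2}$$
into $M^{d-1}$ cubes of side $a$. These are the new cells, and they are carried by plates $i$ and $i+1$.

**Plugs.** In each cell of level $J$ we may place one last plate $T\times(s,1-s)^{d-1}$, of level $J+1$. It is a **red plug** if $T=(-s,1-s)$, a **blue plug** if $T=(s,1+s)$, and a **bridge** if $T=(-s,1+s)$. We count bridges as red, and define parents as before.

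We call the result a **capacitor**. By induction, the interior of a cell of level $j$ meets no plate of level at most $j$. Each plate enters its parent to less than half of the parent's thickness. So two plates meet only if one is the parent of the other, or if one is a bridge and the other carries its cell. No point lies in more than two plates.

For a plate $P$, let $h_P(x)=\operatorname{dist}(x,P^c)$. Define
$$\rho_*=\sum_Ph_P .$$
This function is $2$-Lipschitz, and its integral lies in $[c,C]$. So $\frac\theta2\rho_*(x/\theta)$ is a $1$-Lipschitz probability density for some $\theta\in[c,C]$. This normalization changes every quantity below by at most a constant factor, and we suppress it.

### 6.2 A Poincaré Inequality for the Capacitor

Let $f$ have finite energy $\mathcal E=\int_\Omega\rho_*^\gamma|\nabla f|^2$. Let $f_P$ be its mean on $P$ with weight $h_P^\alpha$, and let $r_0,b_0$ be these means on the red and blue roots. Define the **resistance** of level $j$ to be $R_j=\ell_j^{2-\gamma}/V_j$.

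**Lemma 6.1.** *For any choice of plugs,*
$$\sum_{P\text{ red}}\int_Ph_P^\alpha(f-r_0)^2+\sum_{P\text{ blue}}\int_Ph_P^\alpha(f-b_0)^2\le M^C\mathcal E.\tag{6.1}$$
*If every cell of level $J$ contains a bridge, then also*
$$(r_0-b_0)^2\le M^C\mathcal E\sum_{j=0}^JR_j.\tag{6.2}$$

*Proof.* On the unit cube, with $h$ the distance to the boundary, we have the weighted Poincaré inequality
$$\inf_{t\in\mathbb R}\int h^\alpha(f-t)^2\le C\int h^{\alpha+2}|\nabla f|^2$$
(see [BS88]). It follows from the ordinary Poincaré inequality on an inner cube, together with Hardy's inequality $\int_0^1y^\alpha\psi^2\le4(\alpha+1)^{-2}\int_0^1y^{\alpha+2}(\psi')^2$ for $\psi(1)=0$, applied along rays from the center.

All sides of a plate $P$ of level $j$ are within a factor $M^2$ of $\ell_j$. Put $E_P=\int_Ph_P^\gamma|\nabla f|^2$. An affine change of variables and $\gamma\le\alpha+2$ give
$$\int_Ph_P^\alpha(f-f_P)^2\le M^C\ell_j^{\alpha+2-\gamma}E_P.\tag{6.3}$$
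Suppose $P$ meets a plate $P'$ of level $j-1$. Their intersection contains a ball of radius $M^{-C}\ell_j$ on which $h_P$ and $h_{P'}$ are both at least $M^{-C}\ell_j$. Restricting (6.3) for both plates to this ball gives
$$(f_P-f_{P'})^2\le M^C\ell_j^{2-d-\gamma}(E_P+E_{P'}).\tag{6.4}$$

Let $G_j$ be the sum of $E_P$ over the plates of levels $j-1$ and $j$. Then $\sum_jG_j\le4\mathcal E$.

Choose a nested sequence of cells $Q_0\supset\dots\supset Q_J$ uniformly at random. Let $r_j$ and $b_j$ be the means $f_P$ on the red and blue plates carrying $Q_j$. Consecutive plates of the same color are parent and child. A plate of level $j$ carries at most $2M^{d-1}$ cells, so it is selected with probability at most $M^{C-dj}$. Thus (6.4) gives $\mathbb E(r_i-r_{i-1})^2\le M^CR_iG_i$. By Minkowski's inequality,
$$\big(\mathbb E(r_j-r_0)^2\big)^{1/2}\le M^C\sum_{i=1}^j\sqrt{R_iG_i}.\tag{6.5}$$

Each cell of level $j\le J$ produces at most $M+1$ plates, and each of them has $\int h_P^\alpha\le C\ell_j^{d+\alpha}$. On such a plate, compare $f$ first with $f_P$, then with the mean on the parent, and then with $r_0$. By (6.3) and (6.4), the red plates of level $j+1$ contribute at most
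$$M^C\big(G_{j+1}+V_j\ell_j^\alpha\,\mathbb E(r_j-r_0)^2\big)$$
to (6.1). For $i\le j$ we have $V_j\ell_j^\alpha R_i\le a^{\alpha(j-i)}$, since $V_j\le V_i$ and $\gamma\le\alpha+2$. So (6.5) and Young's convolution inequality give
$$\sum_jV_j\ell_j^\alpha\,\mathbb E(r_j-r_0)^2\le M^C\sum_j\Big(\sum_{i\le j}a^{\alpha(j-i)/2}\sqrt{G_i}\Big)^2\le M^C\mathcal E .$$
The root is handled by (6.3), and the blue plates are handled in the same way. This proves (6.1).

If every last cell has a bridge, apply (6.4) at both ends of the bridge in $Q_J$. This gives $\mathbb E(r_J-b_J)^2\le M^CR_JG_{J+1}$. Combine it with (6.5) for both colors, and use Cauchy–Schwarz to obtain (6.2). ∎

### 6.3 Proof of the Lower Bounds in Theorem 1.4

Take a capacitor together with its mirror image in the hyperplane $x_1=3/2$. They share the blue root, which we count once. There are now three roots in a row. Let $\rho_1$ have bridges in all the last cells of the left capacitor, and no plugs in the right one. Let $\rho_2$ be the mirror image of $\rho_1$.

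**Both densities are well conditioned.** In each case $\Omega$ has two components, and each component contains a root. So $\lambda_2=0$. The principal eigenfunction takes two values of opposite signs, with magnitudes in $[c,C]$. Applying Lemma 6.1 to both capacitors gives a Poincaré inequality on each component, and hence
$$\lambda_3\ge M^{-C}\Big/\sum_{j=0}^JR_j .$$
So both densities lie in $\mathcal P_{\alpha,\gamma}(B)$ whenever $B\ge M^C\sum_jR_j$.

**They have different cuts.** Under $\rho_1$, the eigenfunction takes the same value on the left and middle roots. Under $\rho_2$, these two values differ by at least $c$. Both densities are at least $h_P$ on each root $P$. So the two losses of any function $\hat u$ sum to at least $c$.

**They cannot be told apart.** The densities differ only on the bridges, so $\int|\rho_1-\rho_2|\le C\ell_J\le CM^{-J}$. If $n\le cM^J$, the laws of $n$ samples are at total variation distance at most $1/2$. Integrate the sum of the two losses against the minimum of these two laws. This shows that every estimator has risk at least $c$ on one of the densities, which is Le Cam's argument [Tsy09].

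It remains to choose $M$ and $J$.

*Case $\gamma=2$.* Take $J=M$. Then $R_j\le(1-3/M)^{-dM}\le C$ for all $j\le J$. So the condition number is at most $M^{C_1}$, for a constant $C_1$. For large $B$, the choice $M=\lfloor B^{1/C_1}\rfloor$ gives
$$N_{\alpha,2}(B,\delta)\ge cM^M\ge\exp(B^c).$$

*Case $\gamma<2$.* Fix $M$ so large that $a^{2-\gamma}(1-3/M)^{-d}\le1/2$. Then $\sum_jR_j\le2$ for every $J$, so the condition number is bounded independently of $J$. Letting $J\to\infty$ gives $N_{\alpha,\gamma}(B,\delta)=\infty$. ∎

### 6.4 Proof of Theorem 1.6

Take a single capacitor. In each of its $M^{dJ}$ last cells, place a red or a blue plug, independently and uniformly at random. All the resulting functions $\rho_*$ have the same integral. Each has a red and a blue component, and $\lambda_3\ge M^{-C}$ by (6.1). So all of them lie in $\mathcal P_{\alpha,\gamma}(M^C)$. Choose the sign of $u_2$ so that $u_2\ge c$ on red plates and $u_2\le-c$ on blue plates.

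Call the concentric cube of half the side length the **core** of a cell or root. On the core of a last cell, $\rho_*\ge\ell_J/5$.

Given an estimator $\hat u$, change its sign if necessary so that it is nonnegative on at least half of the core of the red root. Then $\|\hat u+u_2\|^2\ge c$. Guess that a plug is red if $\hat u\ge0$ on at least half of the core of its cell, and blue otherwise. Each wrong guess contributes at least $c\ell_J^{d+1}$ to $\|\hat u-u_2\|^2$. Since $M^{dJ}\ell_J^{d+1}\le1$, the loss is at least $c\ell_J^{d+1}$ times the number of wrong guesses.

Changing one plug changes the density by at most $C\ell_J^{d+1}$ in $L^1$. Let $J$ be the least integer with $n\ell_J^{d+1}\le c_1$, for a small constant $c_1$. Then changing one plug moves the law of the sample by at most $1/2$ in total variation. So each guess is wrong with probability at least $1/4$, as in Assouad's argument [Tsy09]. The average risk is therefore at least
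$$cM^{dJ}\ell_J^{d+1}=c\,\ell_J^{1+\kappa_M},\qquad\kappa_M=\frac{d\log(1-3/M)}{\log a}.$$
We have $\ell_J\ge a(c_1/n)^{1/(d+1)}$, and $\kappa_M\to0$ as $M\to\infty$. Fixing $M$ with $\kappa_M\le\kappa$ completes the proof. ∎

## 7 Conclusion and Future Directions

Over Lipschitz densities, spectral cuts can be learned from polynomially many samples exactly when $\gamma>2$. None of the four standard constructions in Section 1.2 meets this condition. The $(1,3)$ weighting, introduced in [CMWW20] for geometric reasons, does meet it, and a graph Laplacian learns it with the optimal exponent.

Several questions remain open. We do not know the right power of $B$ in the exponential bound at $\gamma=2$. Theorem 1.6 identifies the best exponent that is valid for all $B$, and the exact rate for a fixed $B$ may be slightly faster. Our hard densities are only Lipschitz, and we expect the critical value of $\gamma$ to decrease for smoother classes. Finally, it would be useful to have an analog of Theorem 1.5 for the weights of [CMW23], which remain meaningful for Gaussian mixtures.

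## Appendix A: The Bandwidth $n^{-1/d}$ is Too Small

The algorithm of [CMWW20] takes $A_{ij}=\exp(-n^{2/d}|x_i-x_j|^2)$ for $i\ne j$ and $A_{ii}=0$. It uses the Laplacian with weights $W_{ij}=\sqrt{D_iD_j}\,A_{ij}$. Let $\hat u$ be the second eigenvector of this unnormalized Laplacian, with $\|\hat u\|_n=1$.

**Proposition A.1.** *Suppose $\Omega$ is connected. For every $t>0$, the fraction of indices with $|\hat u_i|>t$ tends to $0$ in probability. In particular, $\hat u$ does not converge to an eigenfunction of $\rho$.*

*Proof.* All statements below hold with probability tending to $1$. Let $r=n^{-1/(d+1)}\log n$, and choose $z$ with $\rho(z)=2r$. The ball $\mathbb B(z,r)$ has mass of order $\log^{d+1}n/n$, so it contains a sample. The expected number of pairs $i\ne j$ with $x_i\in\mathbb B(z,r)$ and $|x_i-x_j|\le r/\log^5n$ is $O(\log^{2-3d}n)$, which tends to $0$.

So some vertex has all its affinities below $\exp(-n^c)$, for some $c>0$. Testing with its centered indicator, and decreasing $c$, gives
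$$\sum_{i,j}W_{ij}(\hat u_i-\hat u_j)^2\le\exp(-n^c).$$

Fix a compact connected set $S\subset\Omega$ with $\mu(S)>1/2$. Every cube of a grid of side $n^{-1/d}\log^2n/(2\sqrt d)$ that meets $S$ contains a sample. So any two samples in $S$ are joined by a path with steps of length at most $n^{-1/d}\log^2n$. On each such step, $W_{ij}\ge A_{ij}^2\ge\exp(-2\log^4n)$. Hence $\hat u$ is constant up to $o(1)$ on the samples in $S$.

Since $\hat u$ has mean zero and unit norm, Cauchy–Schwarz bounds the absolute value of this constant by $2\mu(S^c)^{1/2}+o(1)$. Letting $S$ exhaust $\Omega$ proves the proposition. ∎
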